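# Sharp Fairness Guarantees for Iterative Reputation Systems with Nonnegative Linear or Convex Polynomial Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rezvani, Ignjatovic and Bertino state that their iterative reputation algorithm converges to a vector which maximizes the $(p+1)$-norm of the users' trustworthiness. We show that for $p>1$ its limit can attain an arbitrarily small fraction of this maximum, and we determine what can be guaranteed instead. Suppose that each item has at most $n$ rating options and that trust is linear with nonnegative coefficients. After a one-line change of initialization, the algorithm converges without line search and attains at least the fraction $n^{1/(p+1)}/\sqrt n$, whatever the numbers of users and items. This is its exact worst case, and the result extends, with a degree-dependent exponent, to convex polynomial trust with nonnegative coefficients. For linear trust and fixed rational $p>1$, a randomized polynomial-time initialization raises the fraction to $(1-O_p(1/\log n))\,(pn)^{1/(p+1)}/\sqrt n$. Guaranteeing more than $(2pn)^{1/(p+1)}/\sqrt n$ is NP-hard. Under the Unique Games Conjecture, so is guaranteeing more than $(pn)^{1/(p+1)}/\sqrt n$, and the leading constant is optimal.

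*Keywords:* reputation system, iterative algorithm, nonlinear power method, hardness of approximation

## 1. Introduction

An online rating system has to combine the opinions of users whose reliability is unknown. Iterative reputation systems do so by alternating two computations. A rating option gains credibility when trusted users support it, and a user gains trust by supporting credible options. Rating Through Voting (RTV) [2] and its provenance-aware extension PrRTV [1] are systems of this kind.

Rezvani, Ignjatovic and Bertino [1] give such systems a variational meaning. They call an assignment of credibilities *$(p+1)$-fair* if it maximizes the $(p+1)$-norm of the trust vector. Their main theorem, [1, Theorem 4.2], asserts that the iteration always converges to a fair assignment.

That theorem has three limitations. The first is that its proof adds a line search to the algorithm, and leaves open whether the line search is needed. The second is that the proof concerns the lengths of the steps, not the convergence of the iterates. The third and most serious is that it identifies fixed points with global maximizers. We show in Section 2.3 that the assertion about fairness is false, by an unbounded factor.

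General results on power methods do not close the last gap. They give either convergence to a stationary point, with no bound on its value [3, 4, 5], or global optimality under a Perron–Frobenius or contraction condition [6, 7, 8, 9]. Such conditions fail in general when $p>1$, which includes the value $p=2$ used in [1].

In this paper we replace the assertion by sharp quantitative statements. Let the *fairness* of an assignment be the norm of its trust vector divided by the largest possible norm. Write $q=p+1$, and let $n$ bound the number of options per item.

1. **The iteration itself** (Theorems 4.2 and 4.4). Let $p\ge1$, and let the trust functions be convex polynomials of degree at most $m$ with nonnegative coefficients. Start from uniform credibilities and the trust values that they induce. Then the iterates converge without line search, and the limit has fairness at least $n^{1/q-m/2}$. This bound is attained for all $n$, $p$ and $m$. RTV and PrRTV have $m=1$.

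2. **A better start** (Theorem 4.6). For nonnegative linear trust and fixed rational $p>1$, a randomized polynomial-time initialization gives, with high probability, fairness at least
$$\bigl(1-O_p(1/\log n)\bigr)\,p^{1/q}\,n^{1/q-1/2}.$$

3. **Optimality** (Theorem 5.2). For fixed $n$ and rational $p>1$, guaranteeing fairness above $(2p)^{1/q}n^{1/q-1/2}$ is NP-hard, already for RTV. Under the Unique Games Conjecture, $2p$ can be replaced by $p$.

A proof of the Unique Games Conjecture was recently announced [10]. With that conjecture, items 2 and 3 determine the polynomial-time threshold asymptotically in $n$, including its constant. No other result here depends on it.

Section 2 fixes the model and gives the counterexamples. Section 3 describes the algorithms, and Section 4 proves their guarantees. Section 5 proves the hardness result. Section 6 compares our results with earlier work, and Section 7 concludes.

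## 2. Preliminaries and Problem Statement

### 2.1. Basic Concepts and Notation

There are $N$ sources (users) and $L$ pairwise disjoint lists $\Lambda_1,\dots,\Lambda_L$ of answers (options). The list sizes satisfy $n_l\le n$, where $n\ge2$. A vector $\rho$ has one coordinate $\rho_i$ for each answer, and $(\rho)_l$ is its restriction to $\Lambda_l$. The set of *assignments* is
$$\mathcal C=\{\rho\ge0:\ \|(\rho)_l\|_2=1\text{ for all }l\}.$$
Source $r$ has a trust function $T_r(\rho)\ge0$. We fix a real $p\ge1$ and put
$$q=p+1,\qquad F(\rho)=\sum_r T_r(\rho)^q,\qquad F^*=\max_{\mathcal C}F .$$
All logarithms are natural.

**Definition 1.** The *fairness* of $\rho\in\mathcal C$ is $\operatorname{fair}(\rho)=(F(\rho)/F^*)^{1/q}$.

Thus $\rho$ is $(p+1)$-fair in the sense of [1] exactly when its fairness is $1$.

**Definition 2.** The trust functions are *admissible of degree $m$* if each $T_r$ is a polynomial of degree at most $m$, has nonnegative coefficients, and is convex on the nonnegative orthant. They are *linear* if $T_r(\rho)=\sum_i a_{ri}\rho_i$ with $a_{ri}\ge0$.

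An answer is *active* if some $T_r$ depends on it. We delete all lists without active answers and assume that some list remains. An assignment is *regular* if it is positive on every active answer.

### 2.2. Rating through Voting

A *voting instance* is a linear instance with $a_{ri}\in\{0,1\}$ in which each source selects at most one answer per list. These are the instances of RTV. In PrRTV, provenance weights and credibility propagation produce other nonnegative coefficients, so each rating category is again a linear instance. (We read the summand of [1, Eq. (11)] with $\rho_{lj}$, as the text there describes.)

Define
$$B_i(\rho)=\sum_r T_r(\rho)^p\,\frac{\partial T_r}{\partial\rho_i}(\rho)=\frac1q\frac{\partial F}{\partial\rho_i}(\rho),\qquad \lambda_l(\rho)=\|(B(\rho))_l\|_2 .$$
One round of the iteration replaces $\rho$ by $\rho^+$, where
$$(\rho^+)_l=\frac{(B(\rho))_l}{\lambda_l(\rho)}. \tag{1}$$
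If $\lambda_l(\rho)=0$, we set $(\rho^+)_l=(\rho)_l$.

Algorithm 2 of [1] starts at the *uniform assignment*, given by $\rho_i=n_l^{-1/2}$ for $i\in\Lambda_l$. In its first round, however, it uses the value $1$ in place of each $T_r(\rho)$.

### 2.3. Problem Statement

The theorem in [1] is stated for nonnegative, nondecreasing $C^2$ trust functions with partial derivatives at most $1$. Two obstacles arise.

**(1) Without convexity, the iteration can cycle.** Take one list with two answers, and one source with $T=\rho_1^2\rho_2/2$. This function satisfies the hypotheses of [1] on the unit cube, which the iterates never leave. Each round maps $z=\rho_1/\rho_2$ to $2/z$, so $z$ alternates between $1$ and $2$. Hence the line search cannot simply be dropped in the generality of [1].

**(2) The limit can be arbitrarily unfair.** Let $p>1$, and take a voting instance with $L$ lists of two answers. One source selects the first answer on every list. Each list also has $L+1$ sources of its own, which select its second answer and nothing else.

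By symmetry, the ratio $z_k$ of the first credibility to the second after $k$ rounds is the same on all lists. The algorithm of [1] gives
$$z_1=\frac1{L+1},\qquad z_{k+1}=\frac{L^pz_k^p}{L+1}.$$
By induction, $z_{k+1}/z_k\le (L/(L+1))^p$, so $z_k\to0$. The line search never intervenes, because $F$ is convex along each step and has positive derivative at its start. The limit has $F=L(L+1)$, whereas $F^*\ge L^{p+1}$. Its fairness is therefore at most $((L+1)/L^p)^{1/q}$, which tends to $0$ as $L\to\infty$.

We therefore ask how much fairness can be guaranteed independently of $N$ and $L$, first by iteration (1), and then by any efficient algorithm.

## 3. Reputation Aggregation System

### 3.1. Iterative Aggregation

The first algorithm computes the initial trust values from the initial credibilities. With the uniform start, this is its only difference from [1, Algorithm 2].

> **Algorithm 1.** *Input:* a regular assignment $\rho^{(0)}$, by default the uniform one.
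>
> For $k=0,1,2,\dots$, compute $T_r(\rho^{(k)})$ for every $r$, and set $\rho^{(k+1)}=(\rho^{(k)})^+$.

### 3.2. Semidefinite Initialization

Let the trust functions be linear and let $p>1$. Put
$$s=\max\{1,4/q\},\qquad \kappa=\min\{2/q,\,1-2/q\},\qquad \gamma=n^{1/q-1/2},$$
$$t=\sqrt{\frac{\kappa\log n}{4q}},\qquad \eta=\frac{8\log(2^{1+q/2}p)}{\kappa\log n}.$$
Let $\mathcal K$ be the convex set of positive semidefinite, entrywise nonnegative matrices $M$, indexed by the answers, such that
$$\sum_{i\in\Lambda_l}M_{ii}\le1,\qquad \sum_{i,j\in\Lambda_l}M_{ij}^{\,s}\le1\qquad(1\le l\le L). \tag{2}$$
Since $2/q<1$, the function
$$\Psi(M)=\sum_r\Bigl(\sum_{i,j}a_{ri}a_{rj}M_{ij}^{2/q}\Bigr)^{q/2}$$
is concave on $\mathcal K$.

For $\sigma\in\mathcal C$, the matrix $M_{ij}=(\sigma_i\sigma_j)^{q/2}$ lies in $\mathcal K$, because $q\ge2$ and $sq/2\ge2$. It satisfies $\Psi(M)=F(\sigma)$. Hence $\max_{\mathcal K}\Psi\ge F^*$.

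For a positive vector $x$, let $\mathcal N(x)\in\mathcal C$ be obtained by normalizing each $(x)_l$.

> **Algorithm 2.** *Input:* a linear instance and a failure probability $\varepsilon\in(0,1)$.
>
> 1. Find $M\in\mathcal K$ with positive diagonal and $\Psi(M)\ge(1+\eta)^{-1}\max_{\mathcal K}\Psi$.
> 2. Set $x_i=\gamma M_{ii}^{1/q}$. Find unit vectors $u_i$ with $\langle u_i,u_j\rangle=M_{ij}/\sqrt{M_{ii}M_{jj}}$.
> 3. Repeat $\lceil(1+\eta)\gamma^{-q}\log(1/\varepsilon)\rceil$ times independently: draw a standard Gaussian vector $G$, set $Y_i=x_i\exp(t\langle u_i,G\rangle-t^2)$, and record $\mathcal N(Y)$.
> 4. Among $\mathcal N(x)$ and the recorded assignments, return one with the largest value of $F$.

The output is regular and serves as the input of Algorithm 1.

### 3.3. Algorithm Complexity

For linear trust, a round of Algorithm 1 takes time linear in the number of answers and nonzero coefficients. In statements about polynomial time, $p$ is a fixed rational number and the coefficients are rational.

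The set $\mathcal K$ has entries bounded by $1$ and contains a ball of inverse polynomial radius about $(I+\mathbf 1\mathbf 1^{\mathsf T})/(4n^2)$. Also, $\max_{\mathcal K}\Psi\ge\max_{r,i}a_{ri}^q$. The ellipsoid method [11] therefore performs Step 1 of Algorithm 2 in polynomial time. Mixing in a small multiple of the centre of the ball makes the diagonal positive.

Step 3 uses $O_p(1+n^{(p-1)/2}\log(1/\varepsilon))$ samples, so the total time is polynomial even when $n$ is part of the input. As is customary for semidefinite rounding, we describe Steps 2–4 in exact arithmetic.

## 4. Proofs of Convergence and Fairness

### 4.1. Notation and Definitions

In Sections 4.1–4.3 the trust functions are admissible of degree $m$, and $P=mq-1\ge1$. The function $F$ is then convex on the nonnegative orthant.

Add a dummy list $\Lambda_0=\{0\}$, with $\rho_0=\rho_0^+=1$, and homogenize:
$$T_r(\rho)=\sum_{|\alpha|=m}c_{r\alpha}\rho^\alpha,\qquad c_{r\alpha}\ge0 .$$
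Define $B_0$ by the same formula as the other $B_i$, and put $\lambda_0=B_0$. We use convexity only in the original variables. Equation (1) and Euler's identity give
$$B_i(\rho)=\lambda_l(\rho)\rho_i^+\quad(i\in\Lambda_l,\ l\ge0),\qquad \langle B(\rho),\rho\rangle=mF(\rho). \tag{3}$$

**Lemma 4.1.** *For every $\rho\in\mathcal C$,*
$$F(\rho^+)-F(\rho)\ge\frac q2\sum_{l\ge1}\lambda_l(\rho)\,\|(\rho^+-\rho)_l\|_2^2 \tag{4}$$
*and*
$$\sum_{l\ge0}\lambda_l(\rho)\le mF(\rho^+). \tag{5}$$
*Every maximizer $\sigma$ of $F$ on $\mathcal C$ satisfies $\sigma^+=\sigma$ and $\sum_{l\ge0}\lambda_l(\sigma)=mF^*$.*

*Proof.* Let $\Delta=\langle B(\rho),\rho^+-\rho\rangle$. Both $(\rho)_l$ and $(\rho^+)_l$ are unit vectors, so (3) gives
$$\Delta=\tfrac12\sum_{l\ge1}\lambda_l(\rho)\|(\rho^+-\rho)_l\|_2^2\ge0 .$$
Convexity gives $F(\rho^+)-F(\rho)\ge q\Delta$, which is (4). Next,
$$\sum_{l\ge0}\lambda_l(\rho)=\langle B(\rho),\rho^+\rangle=mF(\rho)+\Delta\le mF(\rho^+).$$
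The claims about $\sigma$ follow from (4) and (3). ∎

### 4.2. Convergence

**Theorem 4.2.** *For admissible trust functions, $p\ge1$ and any regular start, the iterates of Algorithm 1 are regular, $F(\rho^{(k)})$ is nondecreasing, and*
$$\sum_k\|\rho^{(k+1)}-\rho^{(k)}\|_2<\infty .$$
*The iterates converge to a fixed point of (1).*

*Proof.* We first bound the numbers $\lambda_l$ from below. Suppose that $T_r$ depends on $\rho_i$. We claim that, before homogenization, $T_r$ contains a pure power of $\rho_i$ with a positive coefficient. Otherwise $T_r(ze_i)=T_r(0)$ for all $z\ge0$, and convexity gives
$$T_r(\mathbf 1+ze_i)\le\tfrac12T_r(2\cdot\mathbf 1)+\tfrac12T_r(0).$$
This is impossible, because the left side is unbounded in $z$.

Hence there is $c>0$ such that $B_i(\rho)\ge c\rho_i^P$ for all $\rho\in\mathcal C$ and all active $i$. In particular, the iterates stay regular. For $k\ge1$, the unit vector $(\rho^{(k)})_l$ is supported on active answers, so
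$$\lambda_l(\rho^{(k)})\ge c\,n^{-P/2}\qquad(k\ge1,\ l\ge1). \tag{6}$$

We now use the following form of [12, Theorem 2.9]. Let $f$ be finite and continuous on a compact set, equal to $+\infty$ elsewhere, and have the Kurdyka–Łojasiewicz property. Suppose that a sequence $z_k$ in that set satisfies, for some $a,b>0$,
$$f(z_k)-f(z_{k+1})\ge a\|z_{k+1}-z_k\|_2^2,\qquad \operatorname{dist}(0,\partial f(z_{k+1}))\le b\|z_{k+1}-z_k\|_2,$$
where $\partial f$ is the limiting subdifferential. Then the sequence has finite length.

Take $f=-\sum_r|T_r|^q$ on the product of the $L$ full unit spheres. This function is definable in the real exponential field, which is o-minimal [13]. It therefore has the Kurdyka–Łojasiewicz property [14].

For $k\ge1$, the first inequality follows from (4) and (6). By (1), the vector $\nabla F(\rho^{(k)})$ is normal to the product of spheres at $\rho^{(k+1)}$. Thus
$$\nabla F(\rho^{(k)})-\nabla F(\rho^{(k+1)})\in\partial f(\rho^{(k+1)}).$$
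Since $q\ge2$, the gradient is Lipschitz on bounded sets, and the second inequality follows.

So the iterates have finite length and converge. By (6), the map (1) is continuous at the limit, which is therefore a fixed point. ∎

The first round of the algorithm in [1] produces a regular assignment. Theorem 4.2 thus also proves that the original algorithm converges without line search for all admissible trust functions.

### 4.3. Fairness from the Uniform Start

Fix a maximizer $\sigma$, and put $\nu_l=\lambda_l(\sigma)/(mF^*)$. By Lemma 4.1, $\sum_{l\ge0}\nu_l=1$. For a regular $\rho$, define
$$H(\rho)=\sum_{l\ge0}\nu_l\sum_{i\in\Lambda_l}\sigma_i^2\log\frac{\sigma_i}{\rho_i},$$
omitting terms of weight zero. By (3), only active answers and the dummy answer can have positive weight, so $H(\rho)$ is finite.

Each inner sum is half the relative entropy of the probability vector $(\sigma_i^2)$ with respect to $(\rho_i^2)$. Hence $H\ge0$. At the uniform assignment, $H\le\frac12\log n$.

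**Lemma 4.3.** *For every regular $\rho$,*
$$H(\rho^+)\le P\,H(\rho)-\log\frac{F^*}{F(\rho^+)} .$$

*Proof.* Choose a random triple $(r,\alpha,i)$ with probability
$$\frac{T_r(\sigma)^p\,c_{r\alpha}\sigma^\alpha\,\alpha_i}{mF^*}.$$
This distribution has three properties:

- Given $r$, the multi-index $\alpha$ has probability $c_{r\alpha}\sigma^\alpha/T_r(\sigma)$.
- Given $(r,\alpha)$, the answer $i$ has probability $\alpha_i/m$.
- The marginal probability of $i\in\Lambda_l$ is $\sigma_iB_i(\sigma)/(mF^*)=\nu_l\sigma_i^2$.

All quantities under logarithms below are positive on its support. The last two properties give
$$\mathbb E\log\frac{\rho^\alpha}{\sigma^\alpha}=m\,\mathbb E\log\frac{\rho_i}{\sigma_i}=-mH(\rho). \tag{7}$$
By the first property, $T_r(\rho)/T_r(\sigma)\ge\mathbb E[\rho^\alpha/\sigma^\alpha\mid r]$. The inequality accounts for the monomials which vanish at $\sigma$. Jensen's inequality and (7) yield
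$$\mathbb E\log\frac{T_r(\rho)}{T_r(\sigma)}\ge-mH(\rho). \tag{8}$$

Similarly, the identity $\rho_iB_i(\rho)=\sum_{r,\alpha}T_r(\rho)^pc_{r\alpha}\rho^\alpha\alpha_i$ implies
$$\frac{\rho_iB_i(\rho)}{\sigma_iB_i(\sigma)}\ge\mathbb E\left[\Bigl(\frac{T_r(\rho)}{T_r(\sigma)}\Bigr)^p\frac{\rho^\alpha}{\sigma^\alpha}\ \middle|\ i\right].$$
By Jensen's inequality, (7) and (8),
$$\mathbb E\log\frac{\rho_iB_i(\rho)}{\sigma_iB_i(\sigma)}\ge-mq\,H(\rho). \tag{9}$$

By (3), the left side of (9) equals
$$-H(\rho)-H(\rho^+)+\sum_{l:\,\nu_l>0}\nu_l\log\frac{\lambda_l(\rho)}{\lambda_l(\sigma)}.$$
Concavity of the logarithm and (5) bound the last sum by
$$\log\frac{\sum_{l\ge0}\lambda_l(\rho)}{mF^*}\le\log\frac{F(\rho^+)}{F^*}.$$
Substituting this into (9) proves the lemma. ∎

When $P>1$, the lemma gives no contraction. It does show that a large and persistent shortfall in $F$ would make $H$ negative, and this is enough.

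**Theorem 4.4.** *Let the trust functions be admissible of degree $m$, let $p\ge1$, and start Algorithm 1 at the uniform assignment. For every $k\ge1$,*
$$\operatorname{fair}(\rho^{(k)})\ge n^{-1/(2qS_k)},\qquad\text{where } S_k=\sum_{j=1}^kP^{-j}. \tag{10}$$
*The limit satisfies*
$$\operatorname{fair}(\rho^{(\infty)})\ge n^{1/q-m/2}. \tag{11}$$
*For all $n$, $p$ and $m$, equality holds in (11) on some instance. For $m=1$ this can be a voting instance.*

*Proof.* Put $D_k=\log(F^*/F(\rho^{(k)}))$. By Theorem 4.2, this sequence is nonincreasing. Iterating Lemma 4.3 gives
$$0\le P^{-k}H(\rho^{(k)})\le H(\rho^{(0)})-\sum_{j=1}^kP^{-j}D_j\le\tfrac12\log n-S_kD_k .$$
Since $\operatorname{fair}(\rho^{(k)})=e^{-D_k/q}$, this proves (10). As $k\to\infty$, we have $1/S_k\to P-1=mq-2$, also when $P=1$. This proves (11).

For equality, take one list of $n$ answers and $n$ sources with $T_r=\rho_r^m$. Then $F^*=1$, while the uniform assignment is a fixed point with $F=n^{1-mq/2}$. ∎

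For $m=p=1$, the limit is exactly fair. For $P>1$, the bound (10) is within a factor $e^{-\varepsilon}$ of (11) once
$$k\ge\log_P\Bigl(1+\frac{(P-1)\log n}{2q\varepsilon}\Bigr).$$
This number of rounds does not depend on $N$ or $L$. For linear trust with five options and $p=2$, the setting of [1], the limit has fairness at least $5^{-1/6}>0.764$.

### 4.4. Fairness from the Semidefinite Start

We return to linear trust and the notation of Section 3.2, with no dummy list. Let $\mathbb E_h$ denote expectation when $G$ has mean $h$ and identity covariance, and let $\mathbb E=\mathbb E_0$. Put $c_{ij}=\langle u_i,u_j\rangle\in[0,1]$. Then
$$x_ix_jc_{ij}^{2/q}=\gamma^2M_{ij}^{2/q}. \tag{12}$$

The next lemma shows that normalizing $Y$ costs little, even after a substantial shift of $G$.

**Lemma 4.5.** *For each $l$ we have $\|(x)_l\|_2\le1$. If $\|h\|_2\le qt$, then $\mathbb E_h\|(Y)_l\|_2^2\le2$.*

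*Proof.* All sums are over $\Lambda_l$. Hölder's inequality and (2) give $\sum_iM_{ii}^{2/q}\le n^{1-2/q}=\gamma^{-2}$, which is the first claim.

Since $4/q\le2$, equation (12) gives
$$\sum_{i,j}x_i^2x_j^2c_{ij}^2\le\gamma^4\sum_{i,j}M_{ij}^{4/q}\le n^{-2\kappa}.$$
For $q\le4$, the last step is (2). For $q>4$, it follows from $\sum_{i,j}M_{ij}^{4/q}\le(n^2)^{1-4/q}$, which holds by (2) and Hölder's inequality.

The left side is the squared Frobenius norm of $\sum_jx_j^2u_ju_j^{\mathsf T}$. This matrix therefore has operator norm at most $n^{-\kappa}$. Put $b_j=\langle u_j,h\rangle/(qt)\in[-1,1]$. Then $\sum_jx_j^2b_j^2\le n^{-\kappa}$, and the Cauchy–Schwarz inequality gives $\sum_jx_j^2|b_j|\le n^{-\kappa/2}$.

Finally, $e^{2qt^2}=n^{\kappa/2}$, so convexity of the exponential yields
$$\mathbb E_h\|(Y)_l\|_2^2=\sum_jx_j^2e^{2qt^2b_j}\le\sum_jx_j^2\bigl(1+|b_j|\,n^{\kappa/2}\bigr)\le2 .\qquad∎$$

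**Theorem 4.6.** *Let the trust functions be linear and let $p>1$. With probability at least $1-\varepsilon$, Algorithm 2 returns an assignment of fairness at least*
$$\frac1{1+\eta}\cdot\frac{(pn)^{1/q}}{\sqrt n},\qquad\text{where }\eta=O_p(1/\log n).$$
*In that event, the same bound holds for all iterates of Algorithm 1 from this start, and for their limit.*

*Proof.* Discard the sources with $T_r\equiv0$. For each remaining source put
$$w_{ri}=\frac{a_{ri}x_i}{T_r(x)},\qquad \bar u_r=\sum_iw_{ri}u_i,\qquad \theta_r=\|\bar u_r\|_2^2=\sum_{i,j}w_{ri}w_{rj}c_{ij}.$$
The weights $w_{ri}$ sum to $1$, so $\theta_r\le1$. Let $\theta=\sum_rT_r(x)^q\theta_r/F(x)\le1$. By (12) and Jensen's inequality,
$$\frac{\gamma^qF^*}{1+\eta}\le\gamma^q\Psi(M)=\sum_rT_r(x)^q\Bigl(\sum_{i,j}w_{ri}w_{rj}c_{ij}^{2/q}\Bigr)^{q/2}\le\theta F(x). \tag{13}$$

*Case 1: $p\theta\le1+\eta$.* By Lemma 4.5, $\mathcal N(x)\ge x$ coordinatewise. Hence (13) gives
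$$F(\mathcal N(x))\ge F(x)\ge \frac{p\gamma^qF^*}{(1+\eta)^2}.$$

*Case 2: $p\theta>1+\eta$.* Let $y=\mathcal N(Y)$. Fix $r$, and take $h=pt\,\bar u_r$. Weighting a Gaussian law by $e^{t\langle u_i,G\rangle}$ shifts its mean by $tu_i$. Thus, for $i\in\Lambda_l$,
$$\mathbb E_h\,y_i=x_i\,e^{t\langle u_i,h\rangle-t^2/2}\ \mathbb E_{h+tu_i}\frac1{\|(Y)_l\|_2}.$$
Since $\|h+tu_i\|_2\le qt$, Lemma 4.5 and Jensen's inequality bound the last expectation below by $2^{-1/2}$. Multiply by $a_{ri}$, sum over $i$, and apply Jensen's inequality with the weights $w_{ri}$. This gives
$$\mathbb E_hT_r(y)\ge2^{-1/2}\,T_r(x)\,e^{pt^2\theta_r-t^2/2}.$$

Under the standard Gaussian law, the density $e^{\langle h,G\rangle-\|h\|_2^2/2}$ has $L^{q/p}$ norm $e^{\|h\|_2^2/(2p)}=e^{pt^2\theta_r/2}$. Hölder's inequality therefore gives
$$\mathbb E\,T_r(y)^q\ge2^{-q/2}T_r(x)^q\,e^{qt^2(p\theta_r-1)/2}=2^{-q/2}T_r(x)^q\,n^{\kappa(p\theta_r-1)/8}.$$
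Sum over $r$ and apply Jensen's inequality once more. By the choice of $\eta$,
$$\mathbb EF(y)\ge2^{-q/2}n^{\kappa(p\theta-1)/8}F(x)\ge2pF(x).$$

Put $A=p\gamma^qF^*/(1+\eta)$. By (13) and $\theta\le1$, we have $\mathbb EF(y)\ge2A$. Since $F(y)\le F^*$,
$$\Pr[F(y)\ge A]\ge \frac A{F^*}\ge\frac{\gamma^q}{1+\eta}.$$
Hence some sample in Step 3 reaches $A$ with probability at least $1-\varepsilon$.

In both cases the output has fairness at least $(1+\eta)^{-2/q}p^{1/q}\gamma\ge(1+\eta)^{-1}p^{1/q}\gamma$. The last claim follows from Theorem 4.2. ∎

## 5. Optimality of the Guarantees

### 5.1. Notation and Tools

A *$d$-to-1 game* consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, label sets $[R]$ and $[R']$, and maps $\pi_e:[R]\to[R']$ whose fibres have size $d$. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* of the game is the largest fraction of edges that can be satisfied. Consider the following statement.

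> $(\mathrm G_d)$ For every $\delta>0$, it is NP-hard to distinguish $d$-to-1 games of value at least $1-\delta$ from those of value at most $\delta$, with label sets whose sizes are bounded in terms of $\delta$.

Statement $(\mathrm G_2)$ is a theorem [15, 16]. Statement $(\mathrm G_1)$ is the Unique Games Conjecture [17], whose proof is announced in [10].

Fix $p>1$ and $\beta\in(0,1)$. Let $\omega\in\{0,1\}^R$ have independent coordinates of mean $\beta$, and put $\psi_k=(\omega_k-\beta)/\sqrt{\beta(1-\beta)}$. Every function of $\omega$ is a multilinear polynomial $g=\sum_W\hat g(W)\prod_{k\in W}\psi_k$. Define
$$\|g\|_*^2=\sum_Wp^{|W|}\hat g(W)^2,\qquad \operatorname{Inf}_k(g)=\sum_{W\ni k}\hat g(W)^2 .$$
Write $g(G)$ for the same polynomial with the $\psi_k$ replaced by independent standard Gaussians. We use two known results.

- **Hypercontractivity** [18]. For $q=p+1$, we have $\mathbb E|g(G)|^q\le\|g\|_*^q$.
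- **Invariance** [19]. Suppose that $g$ has degree at most $D$, variance at most $1$, and all influences at most $\tau$. Then every $C^3$ function $\Theta$ with bounded third derivative satisfies $|\mathbb E\Theta(g)-\mathbb E\Theta(g(G))|\le C_{D,\beta}\|\Theta'''\|_\infty\sqrt\tau$.

**Lemma 5.1.** *For every $\varepsilon>0$ there is $\tau=\tau(\varepsilon,p,\beta)>0$ with the following property. If $g:\{0,1\}^R\to[0,1]$ has $\|g\|_*\le1$ and all influences at most $\tau$, then $\mathbb Eg^q\le\|g\|_*^q+\varepsilon$.*

*Proof.* By mollification, choose a smooth $q$-Lipschitz function $\Theta$, with bounded third derivative, which is within $\varepsilon/4$ of $\min\{|z|^q,1\}$ for all real $z$. Choose $D$ with $qp^{-D/2}\le\varepsilon/4$. The part $g_D$ of $g$ of degree at most $D$ satisfies $\|g-g_D\|_2\le p^{-D/2}$. For small enough $\tau$, invariance gives
$$\mathbb Eg^q\le\mathbb E\Theta(g_D)+\frac\varepsilon2\le\mathbb E\Theta(g_D(G))+\frac{3\varepsilon}4\le\mathbb E|g_D(G)|^q+\varepsilon .$$
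Hypercontractivity and $\|g_D\|_*\le\|g\|_*$ finish the proof. ∎

### 5.2. Hardness

**Theorem 5.2.** *Fix a rational $p>1$, an integer $n\ge2$ and $d\in\{1,2\}$. If $d=1$, assume the Unique Games Conjecture. Let $\varphi$ be a constant with*
$$\frac{\bigl(1+p(dn-1)\bigr)^{1/q}}{\sqrt n}<\varphi\le1 .$$
*Then it is NP-hard to find an assignment of fairness at least $\varphi$ for voting instances with $n$ answers per list.*

*Proof.* Put
$$b=\frac1{p(dn-1)},\qquad \beta=\frac b{1+b}=\frac1{1+p(dn-1)},\qquad \zeta=1-(1-\beta)^d .$$
Then $\zeta\le d\beta\le1/n$, and the hypothesis on $\varphi$ says that $\varphi^q\beta>n^{-q/2}$.

Fix a small rational $\varepsilon>0$. Take $\tau$ from Lemma 5.1, and put $K=\lceil q^2/\varepsilon^2\rceil$ and $C=\max_{j\ge1}jp^{-j}$. We reduce from $(\mathrm G_d)$ with $\delta\le\min\{\varepsilon,\varepsilon\tau/C\}$.

*Step 1: the instance.* The answers are the triples $(a,v,x)\in[K]\times V\times\mathbb Z_n^{R'}$. The lists are the sets $\{(a,v,x+z\mathbf 1):z\in\mathbb Z_n\}$, each of size $n$.

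Given $\omega\in\{0,1\}^R$ and an edge $e$, define a random $x\in\mathbb Z_n^{R'}$ with independent coordinates as follows.

- If $\omega_k=1$ for some $k\in\pi_e^{-1}(j)$, then $x_j=0$.
- Otherwise $x_j$ takes each nonzero value with probability $1/(n(1-\zeta))$, and is $0$ with the remaining probability.

The remaining probability is nonnegative because $\zeta\le1/n$.

To generate a random *ballot*, let $u\in U$ be the endpoint of a uniformly random edge, and independently draw $\omega$ as in Section 5.1. For $a=1,\dots,K$ independently, draw a uniformly random edge $e_a=(u,v_a)$ at $u$, and then draw $x^a$ given $(\omega,e_a)$. The ballot selects the $K$ answers $(a,v_a,x^a)$, which lie on distinct lists.

There are at most $Z=(|V|n^{R'})^K$ ballots, a polynomial number, and their probabilities can be computed in polynomial time. Let $Q=\lceil Z/\varepsilon\rceil$. For each ballot of probability $\mu$, create $\lceil Q\mu\rceil$ sources which cast it. This defines a voting instance.

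For an assignment $\rho$ and an edge $e=(u,v)$, put
$$f_v(x)=\frac1K\sum_a\rho_{(a,v,x)},\qquad g_e(\omega)=\mathbb E[f_v(x)\mid\omega,e],\qquad g_u=\mathbb E_{e\ni u}\,g_e .$$
These functions take values in $[0,1]$. Under the uniform measure on $\mathbb Z_n^{R'}$, the constraints on the lists and convexity give $\|f_v\|_2^2\le1/n$.

Given $(u,\omega)$, the trust of the ballot divided by $K$ is an average of $K$ independent variables in $[0,1]$. It has mean $g_u(\omega)$ and variance at most $1/K$. The function $z^q$ is $q$-Lipschitz on $[0,1]$, so replacing this average by its mean costs at most $q/\sqrt K\le\varepsilon$. Rounding the multiplicities costs at most $Z/Q\le\varepsilon$. Hence
$$\Bigl|\frac{F(\rho)}{QK^q}-\mathbb E_{u,\omega}\,g_u(\omega)^q\Bigr|\le2\varepsilon . \tag{14}$$

*Step 2: games of value at least $1-\delta$.* Take a labeling $k(u),j(v)$ which attains the value. Set $\rho_{(a,v,x)}=1$ if $x_{j(v)}=0$, and $\rho_{(a,v,x)}=0$ otherwise. Each list contains exactly one $1$, so $\rho\in\mathcal C$.

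Let $s_u$ be the fraction of satisfied edges at $u$. Then $g_u(\omega)\ge s_u\,\omega_{k(u)}$. By (14) and Jensen's inequality,
$$\frac{F^*}{QK^q}\ge\beta(1-\varepsilon)^q-2\varepsilon . \tag{15}$$

*Step 3: expansion of $g_e$.* Let $\rho$ be any assignment. Choose an orthonormal basis of the real functions on $\mathbb Z_n$, under the uniform measure, which contains
$$1\quad\text{and}\quad\chi=\frac{n\mathbf 1_{\{0\}}-1}{\sqrt{n-1}} .$$
The other basis functions vanish at $0$ and sum to zero. At $x_j$, they therefore have mean zero given $(\omega,e)$. Writing $\hat f_v(S)$ for the coefficient of $\prod_{j\in S}\chi(x_j)$ in $f_v$, we obtain
$$g_e=\sum_{S\subseteq[R']}\hat f_v(S)\prod_{j\in S}\Phi_j,\qquad \Phi_j=\mathbb E[\chi(x_j)\mid\omega,e].$$
Since $(1-\omega_k)/(1-\beta)=1-\sqrt b\,\psi_k$, the definition of $x_j$ gives
$$\Phi_j=\sqrt{n-1}\,\Bigl(1-\prod_{k\in\pi_e^{-1}(j)}(1-\sqrt b\,\psi_k)\Bigr).$$
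By Bernoulli's inequality, $(1+pb)^d=(1-\frac1{dn})^{-d}\le\frac n{n-1}$. Thus
$$\|\Phi_j\|_*^2=(n-1)\bigl((1+pb)^d-1\bigr)\le1 .$$
The polynomial $\Phi_j$ has no constant term, so also $\|\Phi_j\|_2^2\le1/p$.

The $\Phi_j$ involve disjoint sets of variables, so both norms are multiplicative on their products. Every monomial $\prod_{k\in W}\psi_k$ in $\prod_{j\in S}\Phi_j$ has $\pi_e(W)=S$, so different sets $S$ contribute different monomials. Consequently,
$$\|g_e\|_*^2\le\sum_S\hat f_v(S)^2\le\frac1n,\qquad \operatorname{Inf}_k(g_e)\le I_v(\pi_e(k)), \tag{16}$$
where $I_v(j)=\sum_{S\ni j}p^{-|S|}\hat f_v(S)^2$. Note that $\sum_jI_v(j)\le C$. By the triangle inequality, $\|g_u\|_*\le n^{-1/2}$.

*Step 4: games of value at most $\delta$.* Call $u$ *influential* if $\operatorname{Inf}_k(g_u)>\tau$ for some $k$, and label each influential $u$ with such a $k$. Label the other vertices of $U$ arbitrarily. Label each $v\in V$ at random, giving label $j$ probability at least $I_v(j)/C$.

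Influence is a convex function of $g$. By (16), a random edge at an influential vertex is therefore satisfied with probability at least $\tau/C$. Since the value is at most $\delta$, the random vertex $u$ is influential with probability at most $C\delta/\tau\le\varepsilon$.

For every other $u$, Lemma 5.1 gives $\mathbb E_\omega g_u^q\le n^{-q/2}+\varepsilon$. As $\rho$ was arbitrary, (14) yields
$$\frac{F^*}{QK^q}\le n^{-q/2}+4\varepsilon . \tag{17}$$

For small enough $\varepsilon$, the right side of (15) multiplied by $\varphi^q$ exceeds the right side of (17). Evaluating $F$ at an assignment of fairness at least $\varphi$ then distinguishes the two kinds of games. ∎

Since $1+p(dn-1)\le dpn$, Theorem 5.2 implies the bounds stated in the Introduction. It also has the following consequence.

**Corollary 5.3.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix a rational $p>1$. Consider linear instances with at most $n$ answers per list. The supremum of the fairness values that a randomized polynomial-time algorithm can guarantee with probability at least $2/3$ is*
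$$\bigl(1-O_p(1/\log n)\bigr)\,\frac{(pn)^{1/(p+1)}}{\sqrt n}\qquad(n\to\infty).$$

*Proof.* Combine Theorem 4.6 and Section 3.3 with Theorem 5.2 for $d=1$. ∎

The uniform start is already close to optimal. For all $p>1$ we have $(2p)^{1/(p+1)}<1.6$ and $p^{1/(p+1)}<1.33$. Improving the guarantee (11) for linear trust by a factor $1.6$ is therefore NP-hard whenever the improved value is at most $1$. Under the Unique Games Conjecture, the same holds with the factor $1.33$.

## 6. Related Work

The model, the iteration and the notion of a fair assignment are from [1, 2]. For convex objectives, iteration (1) is the generalized power method of Journée, Nesterov, Richtárik and Sepulchre [3], also studied by Luss and Teboulle [4]. Inequality (4) is an ascent estimate of their type. Aktaş and Kroer [5] prove convergence of the iterates to a stationary point for smooth, strongly convex objectives with the Kurdyka–Łojasiewicz property. Theorem 4.2 follows the same standard scheme, with (6) in place of strong convexity. Our main contributions are Theorems 4.4, 4.6 and 5.2.

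Global guarantees for the power method on nonnegative data go back to Boyd [6]. Bhaskara and Vijayaraghavan [7] proved polynomial running time for $\ell_a\to\ell_q$ norms with $a\ge q$, and Pirazzini and Spielman [20] recently gave a faster high-accuracy algorithm in that range. For $a=2$, the range corresponds to $p\le1$. Gautier, Tudisco and Hein [8] treat products of cones through multi-homogeneous Perron–Frobenius theory. In [9] they go beyond the classical range when a Birkhoff contraction ratio is small enough. Theorem 4.4 needs no such condition, and applies when there are many fixed points of different values.

Relative entropy to an optimizer is a classical potential for concave problems, as in Arimoto's algorithm [21]. Here we use it in an expanding recursion for a nonconcave problem.

Approximation factors of the form $n^{1/q-1/2}$ are familiar from comparisons of norms. Zhou, Caccetta, Teo and Wu [22] obtain bounds of this type for nonnegative polynomials on spheres by convex relaxation. For linear trust, that idea also gives the factor in (11): one solves the problem with $\ell_q$ constraints and rescales. Theorem 4.4 shows that the Euclidean iteration attains this factor on its own, and Theorem 4.6 exceeds it for large $n$.

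Better dependence on the dimension is known for related problems on one sphere or a fixed number of spheres. See So [23], Bhattiprolu et al. [24], and Hopkins and Tiegel [25]. Theorem 5.2 shows that, unless P = NP, more than a constant-factor gain is impossible here, where the number of spheres is unbounded.

Our reduction follows the influence-decoding framework of Khot, Kindler, Mossel and O'Donnell [26]. Manurangsi, Nakkiran and Trevisan [27] combined invariance with hypercontractivity to prove hardness for constraint problems over large alphabets, and Lemma 5.1 uses the same combination. The ingredients specific to our problem are the ballot distribution and the matching exponential rounding. Both change behaviour at squared correlation $1/p$, which explains why their constants agree.

## 7. Conclusions

For $p>1$, the iteration of [1] need not converge to a fair assignment, or to an approximately fair one. For convex polynomial trust with nonnegative coefficients, computing the initial trust from uniform credibilities gives convergence without line search and an exact worst-case fairness bound. For nonnegative linear trust, a semidefinite start gains a further factor tending to $p^{1/(p+1)}$ as $n$ grows. Under the Unique Games Conjecture, any larger asymptotic gain is NP-hard.

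These results concern the objective proposed in [1], and make no claim about resistance to collusion. We have not determined the exact polynomial-time threshold for small $n$. For linear trust with five options and $p=2$, it is at least $0.764$, and guaranteeing $0.931$ is NP-hard under the Unique Games Conjecture.
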